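# How Many Regions Does λ-Shift Need? Sharp Limits for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a partition can support domain adaptation under the λ-shift assumption of Mansour and Schain. The target is a standard Gaussian in $\mathbb R^d$ labeled by a halfspace, $\lambda\in(0,1)$ is fixed, and the source gives each region at least a constant fraction of its target mass. Let the number $K$ of regions and the number $m$ of source examples be superpolynomial and subexponential in $d$. For halfspaces through the origin, the minimax error of the best partition is

$$\frac1\pi\arcsin\min\left\{1,\ \Phi^{-1}\Big(\frac{1+\lambda}{2}\Big)\sqrt{\frac{d}{2\ln K\,\ln m}}\right\}+o(1).$$

With a bias term the error is at least $\lambda/2-o(1)$, and this value is attained once $\ln K\ln m\gg d$. The lower bounds hold for every partition and every learner, even with unlimited unlabeled data.

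## Introduction

A classifier is often trained on one population (the *source*) and used on another (the *target*), for which only unlabeled data is available. This can succeed only under an assumption that links the two (Ben-David, Lu, Luu, and Pál 2010). The best known links are global distances between the distributions (Ben-David et al. 2007; Mansour, Mohri, and Rostamizadeh 2009).

Mansour and Schain (2014) proposed a local link. The input space is divided into $K$ regions, and in each region the target label proportions are a *λ-shift* of the source proportions. Nothing is assumed about where the source examples lie within a region. Their generalization bound and SVM variants use a partition supplied by algorithmic robustness (Xu and Mannor 2010). For linear classifiers this partition comes from a cover of the input space, so its size is exponential in the dimension $d$.

In this paper we ask how far that size can be reduced, if we keep the λ-shift assumption but allow any partition and any learner. We study a favorable case, a Gaussian target labeled without noise by a halfspace. We fix $\lambda\in(0,1)$ and assume a bounded ratio between the target and source masses of each region.

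Our main result is the formula in the abstract. For halfspaces through the origin, regions and examples matter only through the product $\ln K\cdot\ln m$. Below an explicit multiple of $d$, no learner improves on a coin toss. Above it, the error falls along an arcsine curve. When $K=m$, any fixed error in $(0,1/2)$ therefore takes $\exp(\Theta(\sqrt d))$ regions, and we obtain the constant in the exponent.

Two further results show where exponential size cannot be avoided. First, the SVMs of Mansour and Schain have a bias term. With that one extra parameter, the error stays at $\lambda/2$ or above while $K$ and $m$ are subexponential, and error $\varepsilon\ll\lambda$ requires $Km\ge(\lambda/\varepsilon)^{\Omega(d)}$. Second, their bound assumes nothing about the target labels beyond λ-shift. Every bound of that kind is vacuous on a Gaussian target unless $K$ is exponential.

We know of no earlier lower bound on the number of regions under λ-shift; see (Redko et al. 2020) for a survey. The hardness results of Ben-David and Urner (2012) concern covariate shift. Our model is also related to learning from label proportions (Quadrianto et al. 2009; Chen et al. 2023). Here, however, the proportions are perturbed adversarially by a constant amount, and they are seen only through samples.

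Technically, the closest work is in communication complexity. Chakrabarti and Regev (2012, Theorem 3.1) showed that all but exponentially few projections of a large set in Gaussian space are close to mixtures of translated Gaussians. They also pointed out biased rectangles of measure $\exp(-\Theta(\sqrt d))$, and the same scale appears in the random-vector protocol of Raz (1999). Our main lemma adds a bound on the size of the translations, with the sharp constant. Its proof combines their entropy argument with conditioning on a noisy copy of the input, a device we take from Eldan (2020) and El Alaoui and Montanari (2022).

## Model and Preliminaries

Let $X=\mathbb R^d$ and $Y=\{-1,1\}$. Let $\gamma$ be the standard Gaussian measure on $X$, and $\Phi$ the standard normal distribution function. The halfspace $h_{w,b}$ labels $x$ positive when $w\cdot x>b$. We write $H$ for the class of all halfspaces and $H_0$ for those with $b=0$. The target distribution $P_h$ is the law of $(x,h(x))$ with $x\sim\gamma$. The error of a classifier $g$ on $P_h$ is $\gamma(g\ne h)$.

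For a set $A$ of positive measure let $\rho_A(h)=\gamma(h=1\mid A)$. Given a measurable partition $X_1,\dots,X_K$ of $X$ and a source distribution $Q$ on $X\times Y$, put

$$\rho_i(h)=\rho_{X_i}(h),\qquad \sigma_i=Q(y=1\mid x\in X_i).$$

Regions of Gaussian measure zero are allowed and are ignored.

### Algorithmic Robustness

An algorithm is robust if the input-label space can be partitioned so that the loss of its output varies by at most $\epsilon$ on each part that contains a training example (Xu and Mannor 2010). Mansour and Schain take parts of the form $X_i\times\{y\}$; our $K$ is their $K_x$. They bound the target loss by the sum of $\epsilon$, a sampling term, and a target-weighted average of worst-case regional losses. We impose no robustness requirement, so our lower bounds cover their algorithms as a special case.

### λ-shift

For two labels, the definition of Mansour and Schain reads as follows.

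**Definition 1.** *$P_h$ is a λ-shift of $Q$ with respect to the partition if, in every region,*

$$(1-\lambda)\sigma_i\le\rho_i(h)\le(1-\lambda)\sigma_i+\lambda. \tag{1}$$

The same definition applies to any target, with its own label proportions in place of $\rho_i(h)$. Throughout, $\lambda\in(0,1)$ and $B\ge1$ are constants.

**Definition 2.** *A pair $(Q,h)$ is admissible for a partition if (1) holds and $Q(X_i)\ge\gamma(X_i)/B$ for all $i$.*

A learner knows the partition, $\lambda$ and $\gamma$, so unlabeled target data would tell it nothing new. It receives $m$ independent examples from $Q$. It may use randomness and may output any classifier $g$.

**Definition 3.** *For $F\in\{H_0,H\}$, the minimax error of the best partition is*

$$\mathcal E(F;K,m)=\inf_{X_1,\dots,X_K}\ \inf_{\text{learner}}\ \sup_{\substack{(Q,h)\text{ admissible}\\ h\in F}}\ \mathbb E\,\gamma(g\ne h).$$

In asymptotic statements $K$ and $m$ are functions of $d\to\infty$. For $\tau\in[0,\infty]$ we use the notation

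$$z=\Phi^{-1}\Big(\frac{1+\lambda}2\Big),\qquad \varepsilon_\lambda(\tau)=\frac1\pi\arcsin\min\Big\{1,\frac{z}{\sqrt{2\tau}}\Big\}.$$

We also let $\psi(t)=2\Phi(t/2)-1$, the largest Gaussian measure of an interval of length $t$. On $[0,\infty)$ the function $\psi$ is increasing and concave, and $\psi(2z)=\lambda$. Both $\Phi$ and $\psi$ are $0.4$-Lipschitz.

### Standard Facts

**(F1)** A set of standard Gaussian measure at least $1/2$ has an $r$-neighborhood of measure at least $\Phi(r)\ge1-e^{-r^2/2}$ (Borell 1975).

**(F2)** Let $\mathcal W$ be the class of intersections of at most four closed halfspaces of $\mathbb R^d$. Its VC dimension is $O(d)$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) give an absolute constant $C_0$ with the following property. Draw $N\le e^d$ independent points from any law $\nu$. With probability at least $1-e^{-d}$, every $W\in\mathcal W$ contains at least $N\nu(W)/2-C_0d^2$ and at most $2N\nu(W)+C_0d^2$ of them. The law $\nu$ may also give mass to a dummy point that lies in no $W$.

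**(F3)** Let $\mu$ be the uniform measure on the unit sphere. A cap $\{g:g_1\ge y\}$ has measure $\exp(-(1+o(1))dy^2/2)$ when $y\to0$ and $dy^2\to\infty$. The projection of $\mu$ on a plane has density $\frac{d-2}{2\pi}(1-|y|^2)^{(d-4)/2}$ on the unit disc.

## Label Proportions in a Large Region

We first bound how differently two random halfspaces can label one fixed region.

**Lemma 1.** *For every $\eta\in(0,1)$ there are $\delta>0$ and $d_0$ such that the following holds for $d\ge d_0$, $0\le u\le\delta d$ and $0<s\le\delta d$. Let $\gamma(A)\ge e^{-u}$, and let $G$ be a $d\times2$ matrix of independent standard Gaussians. With probability at least $1-e^{-s}$, for all unit $c,c'\in\mathbb R^2$ and all $b,b'\in\mathbb R$, the vectors $w=Gc/\sqrt d$ and $w'=Gc'/\sqrt d$ satisfy*

$$|\rho_A(h_{w,b})-\rho_A(h_{w',b'})|\le\psi\Big(2|c-c'|\sqrt{\tfrac{s(u+1)}d}+|b-b'|\Big)+\eta. \tag{2}$$

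*Proof.* Put $\kappa=(\eta/13)^2$ and let $x\sim\nu=\gamma(\cdot\mid A)$. Since $d\nu/d\gamma\le e^u$, Jensen's inequality gives $\mathbb E_\nu f\le u+\ln\mathbb E_\gamma e^f$ for every $f$. Apply this to $f=\theta|v\cdot x|$ with $|v|=1$ and optimize over $\theta$. Then apply it to $f=|x|^2/4$. For $\delta\le1/8$ we obtain

$$\mathbb E|v\cdot x|\le\sqrt{2(u+1)},\qquad \mathbb E|x|^2\le4u+2d\ln2\le2d. \tag{3}$$

*A noisy copy.* Let $\tilde x=x+r\xi$, where $\xi\sim\gamma$ is independent of $x$ and $r=\kappa\sqrt{d/(2s)}$. Comparing the law of $\tilde x$ given $x$ with $N(0,r^2I)$ gives $I(x;\tilde x)\le\mathbb E|x|^2/(2r^2)\le2s/\kappa^2$. Hence

$$\mathbb E_{\tilde x}\,\mathrm{KL}\big(\mathrm{law}(x\mid\tilde x)\,\|\,\gamma\big)=\mathrm{KL}(\nu\|\gamma)+I(x;\tilde x)\le u+2s/\kappa^2.$$

Let $Z\sim N(0,I_2)$ be independent of $\tilde x$. For a $d\times2$ matrix $O$ with orthonormal columns, let $J(O)$ be the relative entropy of the law of $(O^\top x,\tilde x)$ with respect to the law of $(Z,\tilde x)$.

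Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Apply this to $\lfloor d/2\rfloor$ disjoint pairs of vectors from a uniformly random orthonormal basis. For uniformly random $O$ and small enough $\delta$, it gives

$$\mathbb E\,J(O)\le\frac{u+2s/\kappa^2}{\lfloor d/2\rfloor}\le\frac{\kappa^2}2.$$

By the inequalities of Markov and Pinsker, with probability at least $3/4$ over $O$,

$$\mathrm{TV}\big((O^\top x,\tilde x),\,(Z,\tilde x)\big)\le\kappa. \tag{4}$$

*Good matrices.* Write $G=\sqrt d\,OM$ with $M=(G^\top G/d)^{1/2}$. Then $O$ is uniform and $M\to I$ in probability. Call a matrix *good* if its factors satisfy (4) and $\|M-I\|\le\kappa$. For large $d$ the good matrices have measure at least $1/2$. By (F1), with probability at least $1-e^{-s}$ we can write

$$G=\sqrt d\,OM+V,\qquad \sqrt d\,OM\text{ good},\quad \|V\|_F\le\sqrt{2s}.$$

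We fix such a $G$ and prove (2). From now on only $x$, $\xi$ and $Z$ are random.

*The projection is a translated Gaussian.* We have $G^\top x/\sqrt d=O^\top x+a+e_1-e_2$, where

$$a=V^\top\tilde x/\sqrt d,\qquad e_1=(M-I)O^\top x,\qquad e_2=rV^\top\xi/\sqrt d.$$

By (4), $\Pr(|e_1|>\sqrt\kappa)\le\kappa+\Pr(|Z|^2>1/\kappa)\le3\kappa$. Also $\mathbb E|e_2|^2\le\kappa^2$, so $\Pr(|e_2|>\sqrt\kappa)\le\kappa$. Since $a$ is a function of $\tilde x$, (4) lets us replace $O^\top x+a$ by $Z+a$ at a further cost of $\kappa$. For every unit $c$ and every $b$ it follows that

$$|\rho_A(h_{w,b})-\mathbb E\,\Phi(c\cdot a-b)|\le5\kappa+0.8\sqrt\kappa\le6\sqrt\kappa.$$

By the definition and concavity of $\psi$, the left side of (2) is therefore at most

$$\psi\big(\mathbb E|(c-c')\cdot a|+|b-b'|\big)+12\sqrt\kappa.$$

Finally, (3) gives

$$\mathbb E|(c-c')\cdot a|\le\frac{|V(c-c')|}{\sqrt d}\Big(\sqrt{2(u+1)}+r\Big)\le|c-c'|\Big(2\sqrt{\tfrac{s(u+1)}d}+\kappa\Big).$$

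The term $|c-c'|\kappa$ changes $\psi$ by at most $\sqrt\kappa$, and $13\sqrt\kappa=\eta$. □

Note that the case $c=c'$ is essentially the theorem of Chakrabarti and Regev. The exact error formula depends on the coefficient of $|c-c'|$.

## Adaptation Lower Bounds for Arbitrary Partitions

We begin with bounds that, like that of Mansour and Schain, must hold for every λ-shift of the source.

**Proposition 1.** *Let $\ln K=o(d)$. For every partition there are $h\in H_0$ and a target $P'$ with marginal $\gamma$ such that $P'$ is a $0$-shift of $Q=P_h$, and every classifier has error at least $1/2-o(1)$ on $P'$.*

*Proof.* Fix $\eta$. Apply Lemma 1 with $c'=-c$, $b=b'=0$, $s=\ln(1/\eta)$ and $u=\ln(K/\eta)$. For large $d$, each region of mass at least $\eta/K$ has $|2\rho_i(h_{w,0})-1|\le2\eta$ with probability at least $1-\eta$. The other regions have total mass at most $\eta$. So some $h\in H_0$ satisfies $\sum_i\gamma(X_i)|2\rho_i(h)-1|\le4\eta$.

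Let $P'$ label each point of $X_i$ positive with probability $\rho_i(h)$. Its Bayes error is at least $1/2-2\eta$. □

Source labels and unlabeled target data cannot distinguish $P'$ from $P_h$. With subexponential $K$, such a bound is therefore vacuous even when source and target coincide and are separable. To get further, a learner must use the promise that the target is a halfspace. We now bound what this promise allows.

Given halfspaces $h_1,\dots,h_k$, call a region *separating* if $|\rho_i(h_j)-\rho_i(h_l)|>\lambda$ for some $j,l$. Let $q$ be the total Gaussian mass of the separating regions. Let $f(x)$ be the fraction of the $h_j$ that label $x$ positive, and put $\beta=\mathbb E_\gamma\min\{f,1-f\}$.

**Lemma 2.** *Every learner has expected error at least $(1-q)^m\beta$ on some admissible pair $(Q_j,h_j)$ in which $Q_j$ has marginal $\gamma$.*

*Proof.* Under $Q_j$, draw $x\sim\gamma$, and if $x\in X_i$ label it positive with probability $\sigma_i$. In a separating region take $\sigma_i=\rho_i(h_j)$. In any other region take

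$$\sigma_i=\min\Big\{1,\ \frac{\min_l\rho_i(h_l)}{1-\lambda}\Big\}.$$

In the latter case the interval in (1) is either $[\min_l\rho_i(h_l),\min_l\rho_i(h_l)+\lambda]$ or $[1-\lambda,1]$, and it contains every $\rho_i(h_l)$. So all $k$ pairs are admissible.

With probability $(1-q)^m$ no example falls in a separating region. Given this event, the law of the sample does not depend on $j$. Every classifier has error at least $\beta$ on average over $j$. □

The next lemma shows where the product $\ln K\cdot\ln m$ comes from. Small regions separate more easily, but they are sampled less often.

**Lemma 3.** *Let $K,m\to\infty$, and fix $\theta>1$ and $C\ge1$. Put $u_0=\theta\ln\max\{K,m\}$ and $s_0=\theta\ln\min\{K,m\}$. Let $h_1,\dots,h_k$ be random. Suppose that each region of mass at least $e^{-u}$ is separating with probability at most $Ce^{-s}$ whenever*

$$u\le u_0+s_0,\qquad 0<s\le s_0,\qquad s(u+1)\le s_0(u_0+1).$$

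*Then $mq\to0$ in probability, uniformly over such partitions.*

*Proof.* Consider first the regions of mass at least $e^{-u_0}$. Each is separating with probability at most $Ce^{-s_0}$. If $m\le K$, their expected contribution to $mq$ is at most $Cm^{1-\theta}$. If $K<m$, the probability that any of them is separating is at most $CK^{1-\theta}$.

Now consider a region of mass $e^{-u}$ with $u>u_0$. We claim that its expected contribution to $q$ is at most $Ce^{-u_0-s_0}=C(Km)^{-\theta}$. This is clear if $u\ge u_0+s_0$. Otherwise take $s=u_0+s_0-u\in(0,s_0)$. Then

$$su-s_0u_0=-(u-u_0)(u-s_0)\le0,$$

so the hypothesis applies and proves the claim. Together these regions contribute at most $C(Km)^{1-\theta}$ to the expectation of $mq$. □

**Theorem 1.** *Suppose that $K,m\to\infty$, $\ln(Km)=o(d)$, and $\ln K\ln m/d\to\tau\in[0,\infty]$. Then*

$$\liminf\mathcal E(H_0;K,m)\ge\varepsilon_\lambda(\tau),\qquad \liminf\mathcal E(H;K,m)\ge\max\{\varepsilon_\lambda(\tau),\lambda/2\}.$$

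*Both bounds hold even if the source marginal is known to be $\gamma$.*

*Proof.* Fix any sequence of partitions and learners.

*Halfspaces through the origin.* We may assume $\tau<\infty$. Fix $k$ and $\alpha\in(0,\pi/2)$ with $\sqrt{2\tau}\sin\alpha<z$. Choose $\theta>1$ and $\eta>0$ such that

$$\psi\big(2\theta\sqrt{2\tau}\sin\alpha\big)+\eta<\lambda. \tag{5}$$

Let $G_0,\dots,G_k\sim\gamma$ be independent. Put $w_j=(G_0\cos\alpha+G_j\sin\alpha)/\sqrt d$ and $h_j=h_{w_j,0}$ for $j=1,\dots,k$.

For $j\ne l$, the pair $(w_j,w_l)$ has the law of $(w,w')$ in Lemma 1 with $c\cdot c'=\cos^2\alpha$, that is, with $|c-c'|=\sqrt2\sin\alpha$. In the notation of Lemma 3, $u_0+s_0=o(d)$ and $s_0(u_0+1)/d\to\theta^2\tau$. By (2), (5) and a union bound over pairs, the hypothesis of Lemma 3 holds for large $d$ with $C=k^2$. Lemma 2 then shows that the worst-case error is at least $\mathbb E\beta-o(1)$.

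For fixed $x\ne0$, the variables $Z_j=G_j\cdot x/|x|$ are independent standard normals, and $f(x)$ is the fraction of $j$ with $Z_0\cos\alpha+Z_j\sin\alpha>0$. Hence $\mathbb E\beta$ does not depend on $d$. As $k\to\infty$ we have $f(x)\to\Phi(Z_0\cot\alpha)$ almost surely, and so

$$\mathbb E\beta\to\Pr\big(\operatorname{sign}(Z_0\cos\alpha+Z_1\sin\alpha)\ne\operatorname{sign}Z_0\big)=\alpha/\pi.$$

Letting $\alpha$ increase to $\pi\varepsilon_\lambda(\tau)$ proves the first bound. It also applies to $H\supset H_0$.

*A bias term.* Fix $0<b<z$ and $\eta>0$ with $\psi(2b)+\eta<\lambda$. Take the two halfspaces $h_{w,b}$ and $h_{w,-b}$ with $w=G_0/\sqrt d$. Lemma 1 with $c=c'$ gives the hypothesis of Lemma 3 with $\theta=2$ and $C=1$, whatever the value of $\tau$. Here $\beta=\Phi(b/|w|)-1/2$, which tends to $\Phi(b)-1/2$ in probability. Apply Lemma 2 and let $b$ increase to $z$, noting that $\Phi(z)-1/2=\lambda/2$. □

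Note that the theorem covers polynomial sample sizes. If $m=d^C$, the error is $1/2-o(1)$ even with $\exp\big(z^2d/(2C\ln d)\big)$ regions.

Our last lower bound is not asymptotic and extends to exponential $K$ and $m$. It uses many nearly orthogonal points of a large set, in the spirit of Sherstov (2012).

**Theorem 2.** *For all $d\ge8$ and $K,m\ge1$,*

$$\mathcal E(H;K,m)\ge\frac{\lambda}{40}\,(4Km)^{-7/d}.$$

*Proof.* Let $w\sim N(0,I/d)$, $k=\lfloor d/2\rfloor$ and $b=\frac\lambda3(4Km)^{-7/d}$. We again use the pair $h_{w,b},h_{w,-b}$. Let $\nu$ be $\gamma$ conditioned on a region of mass at least $1/(2Km)$. This region is separating exactly when $p(w)=\nu(|w\cdot x|\le b)$ exceeds $\lambda$.

Draw $x_1,\dots,x_k$ independently from $\nu$, and let $\ell_j$ be the distance from $x_j$ to the span of its predecessors. Given the points and the values $w\cdot x_1,\dots,w\cdot x_{j-1}$, the variable $w\cdot x_j$ is normal with variance $\ell_j^2/d$. Therefore

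$$\mathbb E\,p(w)^k=\Pr(|w\cdot x_j|\le b\text{ for all }j)\le\mathbb E\prod_{j=1}^k\frac{b\sqrt d}{\ell_j}.$$

If $x_j$ were drawn from $\gamma$, then $\ell_j^2$ would be $\chi^2_n$ with $n\ge d/2+1$. By log-convexity of $\Gamma$,

$$\mathbb E(\chi^2_n)^{-d/8}=2^{-d/8}\,\frac{\Gamma(n/2-d/8)}{\Gamma(n/2)}\le(n-d/4-2)^{-d/8}\le(d/8)^{-d/8}.$$

Since $d\nu/d\gamma\le2Km$, comparing the first moment with the moment of order $d/4$ gives

$$\mathbb E\big[\sqrt d/\ell_j\mid x_1,\dots,x_{j-1}\big]\le\sqrt8\,(2Km)^{4/d}.$$

Thus $\mathbb E\,p(w)^k\le\lambda^k(4Km)^{-3k/d}\le\lambda^k/(4Km)$. By Markov's inequality the region is separating with probability at most $1/(4K)$.

Also $\Pr(|w|>2)\le1/4$. So there is a nonzero $w$ with $|w|\le2$ for which every separating region has mass below $1/(2Km)$. For this $w$ we have $(1-q)^m\ge1/2$ and $\beta\ge\Phi(b/2)-1/2\ge0.19\,b$. Lemma 2 completes the proof. □

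## Domain Adaptation without Robustness

We now construct a partition and a learner that attain the bounds of Theorem 1, for $H_0$ at every $\tau$ and for $H$ at $\tau=\infty$. We present a general scheme and then treat the two classes. Throughout this section we assume

$$\frac{\ln\min\{K,m\}}{\ln d}\to\infty,\qquad \ln(Km)=o(d),\qquad \frac{\ln K\ln m}{d}\to\tau\in[0,\infty]. \tag{6}$$

Put $u=\ln\max\{K,m\}$, $s=\ln\min\{K,m\}$ and $t=\sqrt{2u}$.

### The Cap Partition

For a unit vector $g$, let $C(g)$ be the spherical cap centered at $g$ with $\mu(C(g))=e^{-u}$. Fix unit vectors $g_1,\dots,g_{K-1}$ that satisfy the conclusion of (F2) for $\nu=\mu$. The set of centers whose cap would contain a given direction is itself a cap of measure $e^{-u}\le1/K$. So each direction lies in at most $D=\lceil2+C_0d^2\rceil$ of the caps $C(g_i)$.

We use the norm of $x$ to make the caps disjoint. Divide $(0,\infty)$ into intervals $I_1,\dots,I_D$ that are equally likely for $|x|$ under $\gamma$. Given $x$, list in increasing order the indices $i$ with $x/|x|\in C(g_i)$. If $|x|\in I_j$ and the list has a $j$-th entry $i$, put $x$ in $X_i$. All remaining points form $X_K$.

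Norm and direction are independent under $\gamma$. Hence for $i<K$ we have $\gamma(X_i)=e^{-u}/D$, and given $x\in X_i$ the direction of $x$ is uniform on $C(g_i)$.

**Lemma 4.** *Fix $L<\infty$. Uniformly over $i<K$, $b\in\mathbb R$ and unit $w$ with $|t\,w\cdot g_i|\le L$,*

$$\rho_i(h_{w,b})=\Phi(t\,w\cdot g_i-b)+o(1).$$

*Proof.* Given $x\in X_i$, write $x/|x|=yg_i+\sqrt{1-y^2}\,\zeta$, where $\zeta$ is uniform on the unit sphere of $g_i^\perp$. Then

$$w\cdot x=\frac{|x|}{\sqrt d}\left(\frac{y\sqrt d}{t}\;t\,w\cdot g_i+\sqrt{1-y^2}\,\sqrt d\;w\cdot\zeta\right).$$

By (F3), the cap is defined by $y\ge(1+o(1))t/\sqrt d$. For any fixed $\eta>0$, its part with $y\ge(1+\eta)t/\sqrt d$ has measure $o(e^{-u})$. So $y\sqrt d/t\to1$ and $y\to0$ in probability.

The conditional law of $|x|$ has density at most $D=O(d^2)$ with respect to its unconditional law. Exponential concentration of the Gaussian norm therefore gives $|x|/\sqrt d\to1$ in probability. Since $w\cdot g_i\to0$, the variable $\sqrt d\,w\cdot\zeta$ tends in law to $N(0,1)$.

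Thus $w\cdot x-t\,w\cdot g_i$ tends in law to $N(0,1)$ along every sequence of choices of $i$ and $w$. The limit has a continuous distribution function, so the convergence is uniform in $b$. □

Note that these regions are far from robust. For such $w$ and bounded $b$, each label occupies a constant fraction of the region.

### Consistent Hypotheses

When $m\ll K$, most regions contain no example, so we pool them. For $W\in\mathcal W$, let $S_W$ consist of the source examples in regions $X_i$ with $i<K$ and $g_i\in W$. Let $\hat\sigma_W$ be the fraction of positive labels in $S_W$. Let $\bar\rho_W(h)$ be the average of $\rho_i(h)$ over the examples of $S_W$, where $i$ is the region of the example.

**Definition 4.** *A halfspace $h$ is consistent if, for every $W\in\mathcal W$ with $|S_W|\ge d^3$,*

$$-d^{-1/4}\le\bar\rho_W(h)-(1-\lambda)\hat\sigma_W\le\lambda+d^{-1/4}. \tag{7}$$

**Lemma 5.** *Assume (6), and fix a constant $0<L<2\sqrt\tau$. The following holds with probability $1-o(1)$, uniformly over admissible pairs. The target halfspace is consistent, and any two consistent halfspaces $h_{w,b}$, $h_{w',b'}$ with unit normals satisfy*

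$$\Phi(w\cdot a-b)-\Phi(w'\cdot a-b')\le\lambda+o(1)\qquad\text{for all }|a|\le L. \tag{8}$$

*The $o(1)$ term does not depend on the halfspaces or on $a$.*

*Proof.* Condition on the regions of the examples. The labels are then independent, and an example in $X_i$ is positive with probability $\sigma_i$. By Sauer's lemma there are $K^{O(d)}=e^{O(d^2)}$ distinct pools. By Hoeffding's inequality, for a pool of size at least $d^3$, the value $\hat\sigma_W$ is within $d^{-1/4}$ of its mean except with probability $2e^{-2d^{5/2}}$. A union bound, together with (1) averaged over each pool, shows that the target is consistent with probability $1-o(1)$.

Map each example to the center of its region, or to a dummy point if it lies in $X_K$. With probability $1-o(1)$ these $m$ points satisfy the conclusion of (F2). Assume that they do.

Fix $\eta>0$ with $L+\eta<2\sqrt\tau$. Given $w,w'$ and $a$, consider

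$$W=\{g:\ |t\,w\cdot g-w\cdot a|\le\eta,\ \ |t\,w'\cdot g-w'\cdot a|\le\eta\}\in\mathcal W.$$

Project on a plane containing $w$ and $w'$. The set $W$ contains every $g$ whose projection is within $\eta/t$ of the projection of $a/t$. This disc lies within distance $(L+\eta)/t=o(1)$ of the origin. By (F3),

$$\mu(W)\ge\frac{(d-2)\eta^2}{4u}\exp\Big(-(1+o(1))\frac{d(L+\eta)^2}{4u}\Big).$$

The first factor tends to infinity, and $us/d\to\tau>(L+\eta)^2/4$. So there is a constant $\kappa\in(0,1)$ with $\mu(W)\ge e^{-(1-\kappa)s}$ for large $d$.

By (6), $Ke^{-(1-\kappa)s}\ge e^{\kappa s}$ exceeds every polynomial in $d$. The choice of centers then ensures that $W$ contains at least $Ke^{-(1-\kappa)s}/4$ of them. Each of their regions has source mass at least $e^{-u}/(BD)$. Since $Km=e^{u+s}$, (F2) gives

$$|S_W|\ge\frac{Km\,e^{-u-(1-\kappa)s}}{8BD}-C_0d^2=\frac{e^{\kappa s}}{8BD}-C_0d^2\ge d^3.$$

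Hence (7) applies to both halfspaces, and $\bar\rho_W(h_{w,b})-\bar\rho_W(h_{w',b'})\le\lambda+2d^{-1/4}$. By Lemma 4, these two averages are within $\eta+o(1)$ of $\Phi(w\cdot a-b)$ and $\Phi(w'\cdot a-b')$ respectively. As $\eta$ can be arbitrarily small, (8) follows. □

### Halfspaces through the Origin

**Theorem 3.** *Under (6), $\ \mathcal E(H_0;K,m)\to\varepsilon_\lambda(\tau)$.*

*Proof.* The lower bound is in Theorem 1. If $2\tau\le z^2$, a random constant label achieves the error $1/2=\varepsilon_\lambda(\tau)$.

Otherwise, let $p$ be the point of least norm in the closed convex hull of the unit vectors $w$ for which $h_{w,0}$ is consistent. The learner outputs $h_{p,0}$, or an arbitrary classifier if there is no such $w$.

Fix $L$ with $\sqrt2\,z<L<2\sqrt\tau$, and assume the event of Lemma 5. Let $w\ne w'$ be consistent unit normals at distance $\Delta$. For $a=L(w-w')/\Delta$ we have $w\cdot a=-w'\cdot a=L\Delta/2$. So (8) reads $\psi(L\Delta)\le\lambda+o(1)$, and $\Delta\le2z/L+o(1)$. Every pair of consistent unit normals therefore satisfies

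$$w\cdot w'\ge c_d,\qquad\text{where } c_d=1-2z^2/L^2-o(1)>0.$$

We conclude as in the proof of Jung's theorem. By bilinearity, $|p|^2\ge c_d$. By minimality of $|p|$, every consistent unit normal $w$ has $p\cdot w\ge|p|^2$. This includes the normal of the target, whose angle with $p$ is thus at most $\arccos\sqrt{c_d}$. The error equals this angle divided by $\pi$, so it is at most

$$\frac1\pi\arcsin\frac{\sqrt2\,z}{L}+o(1).$$

Let $L$ increase to $2\sqrt\tau$. □

Since $\varepsilon_\lambda$ is continuous on $[0,\infty]$, passing to subsequences removes the assumption that $\ln K\ln m/d$ converges. This gives the formula in the abstract.

### Halfspaces with a Bias Term

**Theorem 4.** *Under (6) with $\tau=\infty$, $\ \mathcal E(H;K,m)\to\lambda/2$.*

*Proof.* The lower bound is in Theorem 1. Write $v(h)=\gamma(h=1)$. The learner picks consistent halfspaces $h^-$ and $h^+$ whose values of $v$ are within $1/d$ of the infimum and the supremum over all consistent halfspaces. It outputs each with probability $1/2$. If no halfspace is consistent, its output is arbitrary.

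Lemma 5 is now available for every constant $L$. Taking $a=0$ in (8) shows that the supremum and the infimum differ by at most $\lambda+o(1)$.

Fix $\eta\in(0,1/2)$. We claim that for large $d$, any two consistent halfspaces $h=h_{w,b}$ and $h'=h_{w',b'}$, with unit normals, are nearly nested:

$$\min\{\gamma(h>h'),\ \gamma(h<h')\}\le\eta.$$

Suppose not. Then each halfspace takes each label with probability above $\eta$, so $|b|,|b'|\le b_0=\Phi^{-1}(1-\eta)$. By symmetry assume $b\ge b'$, and let $\Delta=|w-w'|$. Then

$$\eta<\gamma(h>h')\le\gamma(b<w\cdot x\le b+\eta)+\gamma\big((w-w')\cdot x>\eta\big)\le0.4\eta+\Delta^2/\eta^2.$$

Hence $\Delta^2>\eta^3/2$. For $a=L(w-w')/\Delta$, the left side of (8) is at least $2\Phi(L\Delta/2-b_0)-1$. This exceeds $(1+\lambda)/2$ for a large enough constant $L=L(\eta,\lambda)$, which contradicts (8).

The claim gives $\gamma(h\ne h')\le|v(h)-v(h')|+2\eta$ for consistent pairs. The target $h$ is consistent, so the expected error is at most

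$$\tfrac12\big(|v(h^+)-v(h)|+|v(h)-v(h^-)|\big)+2\eta\le\lambda/2+2\eta+o(1).$$

As $\eta$ is arbitrary, the theorem follows. □

Note that appending a constant coordinate turns $H$ into a class of halfspaces through the origin. The bound $\lambda/2$ of Theorem 1 therefore also shows that Theorem 3 cannot extend to arbitrary target marginals. We have not determined the exact error for $H$ at finite $\tau>z^2/2$, and we make no claim about the running time of our learners.

## Example

Take $\lambda=0.3$, which lies in the range that performed best in the experiment of Mansour and Schain. Then $z\approx0.385$. Let $K=m=\lceil\exp(c\sqrt d)\rceil$ and $d\to\infty$.

For halfspaces through the origin, Theorem 3 gives a limiting error of $50\%$ for every $c$ up to about $0.272$. The error falls to $10\%$ at $c\approx0.88$ and to $1\%$ at $c\approx8.7$. With a bias term, no subexponential choice of $K$ and $m$ brings the limiting error below $15\%$.

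## References

Ben-David, S.; Blitzer, J.; Crammer, K.; and Pereira, F. 2007. Analysis of representations for domain adaptation. In *NIPS 19*.

Ben-David, S.; Lu, T.; Luu, T.; and Pál, D. 2010. Impossibility theorems for domain adaptation. In *AISTATS*, 129–136.

Ben-David, S., and Urner, R. 2012. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 139–153.

Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216.

Boucheron, S.; Bousquet, O.; and Lugosi, G. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9:323–375.

Chakrabarti, A., and Regev, O. 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41(5). arXiv:1009.3460.

Chen, L.; Fu, G.; Karbasi, A.; and Mirrokni, V. 2023. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557.

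El Alaoui, A., and Montanari, A. 2022. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68(11).

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Mansour, Y.; Mohri, M.; and Rostamizadeh, A. 2009. Domain adaptation: Learning bounds and algorithms. In *COLT*.

Mansour, Y., and Schain, M. 2014. Robust domain adaptation. *Annals of Mathematics and Artificial Intelligence* 71(4):365–380.

Quadrianto, N.; Smola, A.; Caetano, T.; and Le, Q. 2009. Estimating labels from label proportions. *Journal of Machine Learning Research* 10.

Raz, R. 1999. Exponential separation of quantum and classical communication complexity. In *STOC*.

Redko, I.; Morvant, E.; Habrard, A.; Sebban, M.; and Bennani, Y. 2020. A survey on domain adaptation theory: Learning bounds and theoretical guarantees. arXiv:2004.11829.

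Sherstov, A. 2012. The communication complexity of gap Hamming distance. *Theory of Computing* 8.

Xu, H., and Mannor, S. 2010. Robustness and generalization. In *COLT*, 503–515.
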